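# Distribution-free Risk Pooling among Identical Locations: A Tight Bound on the Number of Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution-free multi-location newsvendor of Govindarajan, Sinha and Uichanco lets every location ship to every other. We determine how far this requirement can be reduced. We consider identical locations with known mean, standard deviation below the mean, and a common correlation in $[0,1)$. Cross-location shipments carry a uniform positive surcharge, and the net underage cost is at least the overage cost. A network is $\varepsilon$-optimal if its minmax cost is within a factor $1+\varepsilon$ of that of the complete network. For small $\varepsilon$ and at least a constant times $\varepsilon^{-2}$ locations, we prove that the least average degree of such a network is
$$\Theta\!\left(\frac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right).$$
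This rate can only be attained with hubs: regular networks need degree $\Omega(\varepsilon^{-1/2})$, and disjoint pooling zones need average degree $\Omega(1/\varepsilon)$. If demands are also known to be independent, degree $\Theta(\ln(1/\varepsilon))$ is necessary and sufficient, and no hubs are needed.

*Key words:* risk pooling, network design, distribution-free optimization, sparse flexibility, dispersers

---

## 1. Introduction

A retailer that serves one region from another region's warehouse needs a shipping lane between the two. Lanes are costly to set up and operate, so it matters how many are needed to obtain the benefit of pooling.

Govindarajan et al. (2019), henceforth GSU, study pooling when only the mean and covariance of demand are known. Their model links every pair of locations. The one relaxation they offer splits the network into separate, fully linked parts (their footnote 7), and their conclusion raises the design of the network as an open direction.

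Research on process flexibility suggests giving each location a few randomly chosen partners. This works under independent demand, because a location and its partners rarely run short together. A covariance matrix gives much less protection against that event.

**Example 1.** A location has six partners. Each of the seven stocks 10 units and faces demand 6 or 14 with equal probability. Under independence, all seven run short with probability $1/128$. Now label them by the nonempty subsets of three fair coins, and let demand be 14 when the subset shows an even number of heads. The demands are still uncorrelated, but all seven run short with probability $1/8$.

Covariance information does control the average demand of any large group that is fixed in advance. A good network should therefore connect every possible set of short locations to one of a few fixed groups. We show that this principle gives the best possible order of the number of links.

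### Main Results and Contributions

The results hold for identical locations under Assumption 1, for small $\varepsilon$, and for at least a constant times $\varepsilon^{-2}$ locations.

1. We prove that average degree $\Theta(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon))$ is necessary and sufficient for $\varepsilon$-optimality (Theorem 1). The lower bound covers every network and every inventory allocation. The matching design holds the same inventory everywhere.
2. We show that the product of the average and maximum degrees must be $\Omega(1/\varepsilon)$, and that maximum degree $O(\sqrt{\ln(1/\varepsilon)/\varepsilon})$ suffices. This determines the least maximum degree up to a factor $O(\sqrt{\ln(1/\varepsilon)})$. Separate fully linked parts require average degree $\Omega(1/\varepsilon)$ (Theorem 2).
3. We show that if demands are known to be independent, the least average and maximum degrees are both $\Theta(\ln(1/\varepsilon))$ (Theorem 3). The extra links and the hubs are therefore caused by ambiguity about dependence.

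### 1.1. Literature Review

Scarf (1958) solved the newsvendor problem with known mean and variance, and Gallego and Moon (1993) simplified and extended his solution. GSU added network flows. They obtained a closed form for two identical locations and a semidefinite bound for nested fulfillment costs. Foussoul and Goyal (2024) gave polylogarithmic approximations for metric costs and uncorrelated demands. These papers take the network as given.

Sparse network design goes back to Jordan and Graves (1995). For balanced production systems with bounded demand, Chou et al. (2011) showed that expanders of degree $O(1/\varepsilon)$ lose at most an $\varepsilon$ fraction of sales in every scenario. For independent demand, Chen et al. (2015) proved that degree $\Theta(\ln(1/\varepsilon))$ is necessary and sufficient, and Chen et al. (2019) treated asymmetric systems. Li et al. (2026) showed that random regular graphs are asymptotically optimal under i.i.d. scaled Bernoulli demand. Their guarantee extends to a class of bounded, heterogeneous and correlated demands.

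Those models fix capacities and maximize sales, whereas ours chooses inventory and pays for shipments. Theorem 3 is the counterpart of the result of Chen et al. (2015) in our model, and we include it for comparison. Yan et al. (2018) use dual prices from a distributionally robust conic program to select links. To our knowledge, the number of links needed under mean–covariance ambiguity in the GSU model has not been determined before.

The closest work in technique is Radhakrishnan and Ta-Shma (2000). They proved that the smallest depth-two superconcentrators on $N$ inputs have $\Theta(N\log^2N/\log\log N)$ edges. We borrow two ideas from that literature: stacking dispersers of geometrically growing sizes, and finding a range of degrees that carries few edges. Our problem differs in that shortage patterns must come from a distribution with prescribed moments, and the firm can respond by moving inventory. We also use Scarf's quadratic bound, and the inversion of the Gaussian arcsine formula familiar from Krivine (1979).

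### 1.2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. For a vector $\mathbf u$ and a set $S$, let $u(S)=\sum_{i\in S}u_i$ and $u^\pm(S)=\sum_{i\in S}u_i^\pm$.

A *network* is an undirected graph $G$ on $[n]$, and $K_n$ is the complete network. The set $N(S)$ consists of $S$ and all locations linked to a member of $S$. The *degree* $d_i=|N(\{i\})|$ counts the locations that $i$ can serve, including itself. The average and maximum degrees are $a(G)$ and $d(G)$.

## 2. The General Model

The firm chooses inventories $\mathbf y\ge0$, observes demands $\mathbf D\ge0$, and then ships. Unsold units cost $h$ and unmet demand costs $p$. Fulfillment costs $s_0$ per unit locally and $s$ along a link. Unlinked locations cannot ship to each other, which in GSU's notation corresponds to $s_{ij}>p+h$. Put
$$b=p-s_0,\qquad c=s-s_0,\qquad g=p+h-s,\qquad \kappa=\min(c,g).$$
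Net of the unavoidable amount $s_0D([n])$, the cost is
$$C_G(\mathbf y,\mathbf D)=\min_{\mathbf Z\ge0}\ h\sum_i\Big(y_i-\sum_jz_{ij}\Big)+b\sum_j\Big(D_j-\sum_iz_{ij}\Big)+c\sum_{i\ne j}z_{ij},$$
subject to $\sum_jz_{ij}\le y_i$, $\sum_iz_{ij}\le D_j$, and $z_{ij}=0$ for $j\notin N(\{i\})$.

Let $\mathcal F$ be the set of distributions on $\mathbb R^n_{\ge0}$ with all means $m$, all variances $\sigma^2$ and all pairwise correlations $\rho$. The minmax cost is
$$C^*(G)=\inf_{\mathbf y\ge0}\ \sup_{f\in\mathcal F}\ \mathbb E_f\,C_G(\mathbf y,\mathbf D).$$
We call $G$ *$\varepsilon$-optimal* if $C^*(G)\le(1+\varepsilon)C^*(K_n)$.

**Assumption 1.** $0\le s_0<s<p+h$, $\ 0<h\le p-s_0$, $\ 0<\sigma<m$, and $0\le\rho<1$.

The instance in GSU's Figure 5 satisfies this assumption. We hold these seven parameters fixed. All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on them. Our theorems concern the range
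$$0<\varepsilon\le\varepsilon_0,\qquad n\ge n_0\,\varepsilon^{-2},\tag{1}$$
where $\varepsilon_0$ is a sufficiently small constant and $n_0$ a sufficiently large one.

The network affects the cost through the shortage that direct shipments cannot cover. With $\mathbf u=\mathbf D-\mathbf y$, define
$$C_0(\mathbf u)=-h\,u([n])+c\,u^+([n]),\qquad \Delta_G(\mathbf u)=\max_{S\subseteq[n]}\big[u^+(S)-u^-(N(S))\big]\ge0 .$$

**Lemma 1.** *For all $\mathbf y,\mathbf D\ge0$,*
$$C_0(\mathbf u)+\max\{g\,u([n]),\ \kappa\Delta_G(\mathbf u)\}\ \le\ C_G(\mathbf y,\mathbf D)\ \le\ C_0(\mathbf u)+g\,\Delta_G(\mathbf u).$$

As a benchmark, we apply Scarf's bound to each location and to the network as a whole. For a safety stock $v$, let $R(v)=\sqrt{\sigma^2+v^2}$ and $r(v)=\sqrt{\rho\sigma^2+v^2}$. Define
$$B=\min_{v\in\mathbb R}\Big\{hv+\frac c2\big(R(v)-v\big)+\frac g2\big(r(v)-v\big)\Big\},\tag{2}$$
and let $v^*$ be the minimizer.

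**Lemma 2.** *We have $v^*\ge0$ and $B>0$. For $n\ge2$,*
$$nB\le C^*(K_n)\le nB+g\sigma\sqrt n/2 .$$

In the range (1), every $\varepsilon$-optimal network thus satisfies
$$C^*(G)\le nB+O(\varepsilon n).\tag{3}$$
Conversely, $C^*(G)\le(1+\varepsilon)nB$ implies $\varepsilon$-optimality. Adding back the expected cost $s_0mn$ would only rescale $\varepsilon$ by a bounded factor.

Section 3 determines the number of links. Sections 4 and 5 examine hubs and independence, and Sections 6 and 7 give extensions and open questions. All proofs are in the Appendix.

## 3. The Number of Links

**Theorem 1.** *Under Assumption 1 and in the range (1), the least average degree of an $\varepsilon$-optimal network is*
$$\Theta\!\left(\frac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right).$$
*The upper bound is attained with inventory $m+v^*$ at every location.*

### 3.1. The Lower Bound

The adversary gives each location a high or a low demand. It tries to make demand high throughout a set $S$ and its neighbors, apart from a small exceptional set $H$.

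Given $\mathbf q\in[0,1]^n$, a *blocking scheme* consists of a fixed set $H$, a number $\Lambda\ge1$, and a jointly distributed random set $S\subseteq[n]\setminus H$ and random vector $\mathbf P\in[0,1]^n$, such that

- $\mathbb E\mathbf P=\mathbf q$;
- $P_i=1$ for all $i\in N(S)\setminus H$;
- $\sum_{j\ne i}|\operatorname{Cov}(P_i,P_j)|\le\Lambda$ for all $i$.

Here $P_i$ is the conditional probability of high demand at $i$. A scheme creates correlations that $\mathcal F$ does not allow. The adversary can use it with probability of order $1/\Lambda$ and cancel those correlations in the remaining scenarios.

**Lemma 3.** *There are constants $t\in(0,1/4]$, $K_1\ge1$ and $\theta>0$ with the following property. Suppose that for every $\mathbf q\in[t,1-t]^n$, the network $G$ has a blocking scheme whose value $(\mathbb E|S|-K_1|H|)/\Lambda$ is at least $W$. Then $C^*(G)\ge nB+\theta W$.*

To build a scheme, we find a range of degrees that carries few links. Locations above that range are few, and they form $H$. Locations below it can be forced to have high demand. Locations inside it have independent demands, and $S$ is drawn from locations whose neighbors in that range all happen to be high.

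**Proposition 1.** *There is a constant $K_2$ such that every network with average degree $a$ satisfies*
$$C^*(G)\ \ge\ nB+n\exp\big(-K_2\sqrt{a\ln(2a)}\big).$$

### 3.2. A Matching Design

We call a fixed nonempty set $V$ of locations a *buffer*. A buffer can lack spare inventory in two ways. Its average demand can deviate from the network average, which the covariance matrix limits. Alternatively, demands can stray from Scarf's two-point pattern, which lowers the expected cost elsewhere. The next lemma combines these two effects.

**Lemma 4.** *There are constants $0<\eta\le\alpha\le1/2$ and $K$ with the following property. Let $n\ge2$ and $0<\delta<\alpha$, and let $\mathcal V$ be a family of buffers with weights $w_V\in(0,\alpha]$. Suppose that:*

*(a) every $S$ with $|S|>\alpha n$ has $|N(S)|\ge(1-\alpha)n$;*

*(b) for every $S$ with $\delta n\le|S|\le\alpha n$, there are pairwise disjoint buffers $V\in\mathcal V$, each satisfying $|V\setminus N(S)|\le\eta|V|$, whose weighted sizes $w_V|V|$ sum to at least $|S|$.*

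*Then the worst-case expected cost of stocking $m+v^*$ everywhere is at most*
$$nB+K\Big(\sqrt n+\delta n+\sum_{V\in\mathcal V}w_V\Big).$$

Locations are linked to buffers by a standard random disperser. Let $L=\ln(1/\delta)$ and $\lambda=\lceil18L/\eta\rceil$.

**Lemma 5.** *For sufficiently small $\delta$ and all integers $1\le M\le n$, there is a bipartite graph between $[n]$ and $[M]$ with left degrees at most $\lambda$ and right degrees at most $2\lambda n/M$, in which every $S\subseteq[n]$ with $|S|\ge\delta n$ has at least $\min\{L|S|,(1-\eta/2)M\}$ neighbors.*

**Algorithm 1 (Hierarchy of hubs).**

1. Set $\delta=\varepsilon B/(4K)$ and $k_\ell=\delta n(\alpha L/2)^\ell$. Let $J$ be the least index with $k_J\ge\alpha n$.
2. For $\ell=0,\dots,J-1$, set $M_\ell=\min\{n,\lceil k_{\ell+1}/\alpha\rceil\}$ and $V_\ell=[M_\ell]$.
3. For each such $\ell$, link $[n]$ to $V_\ell$ by the graph of Lemma 5.

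Buffer $V_\ell$ protects shortage sets of sizes between $k_\ell$ and $k_{\ell+1}$. Each buffer costs $O(L)$ links per location, and there are $O(L/\ln L)$ buffers.

## 4. The Role of Hubs

Members of the smallest buffer in Algorithm 1 have very high degree. The next theorem shows that such hubs are unavoidable. A *zone network* is a disjoint union of complete networks.

**Theorem 2.** *Under Assumption 1 and in the range (1):*

*(a) every $\varepsilon$-optimal network has $a(G)\,d(G)=\Omega(1/\varepsilon)$, and hence $d(G)=\Omega(\varepsilon^{-1/2})$;*

*(b) some $\varepsilon$-optimal network has $d(G)=O\big(\sqrt{\ln(1/\varepsilon)/\varepsilon}\big)$;*

*(c) every $\varepsilon$-optimal zone network has $a(G)=\Omega(1/\varepsilon)$.*

By (a), any network attaining the rate of Theorem 1 has a location of degree at least $\varepsilon^{-1+o(1)}$. Regular networks, including chains and regular expanders, need polynomially many links per location in $1/\varepsilon$. Thus the sparsest designs must treat identical locations very differently.

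## 5. The Role of Independence

**Theorem 3.** *Let $\rho=0$, and replace $\mathcal F$ by its subset of product distributions. Under Assumption 1 and in the range (1), the least average degree and the least maximum degree of an $\varepsilon$-optimal network are both $\Theta(\ln(1/\varepsilon))$.*

The proof shows that the complete network still costs $nB+O(\sqrt n)$. Learning that uncorrelated demands are independent therefore barely changes the cost of full pooling. It does change the network needed to approach that cost.

## 6. Extensions

### 6.1. Nested Fulfillment Costs

The following case includes GSU's nested structures whose first-level clusters are large and share a common fulfillment cost.

**Proposition 2.** *Let link $\{i,j\}$ have cost $s_{ij}\ge s$. Suppose that $[n]$ can be partitioned into clusters of size at least $n_0\varepsilon^{-2}$, with $s_{ij}=s$ inside each cluster. Then Theorems 1 and 2 continue to hold.*

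### 6.2. Unequal Correlations

**Proposition 3.** *Add to the covariance matrix a symmetric matrix $\mathbf E$ with zero diagonal and absolute row sums at most $\sigma^2\min\{t^2/10,(1-\rho)/2\}$. Then Theorems 1 and 2 continue to hold, with adjusted constants.*

## 7. Conclusion

For identical locations under Assumption 1, we have determined up to a constant factor how many links distribution-free pooling needs. The optimal order is attained by a hierarchy of hubs that hold no extra inventory.

The results are asymptotic, and we have not optimized the constants. Our bounds on the maximum degree differ by a factor of order $\sqrt{\ln(1/\varepsilon)}$. We have not treated arbitrary covariance matrices or general distance-based costs.

---

## Appendix A: Proofs

### A.1. Proof of Lemma 1

Fix a feasible flow. At location $j$, let $U_j$ be the unmet demand, $I_j$ the amount received from other locations, and $O_j$ the amount sent to other locations. Total leftover inventory is $U([n])-u([n])\ge0$. Since $b+h=c+g$, the cost equals
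$$-h\,u([n])+c\sum_j(U_j+I_j)+g\,U([n]).\tag{4}$$
Because $z_{jj}\le y_j-O_j$,
$$U_j+I_j=D_j-z_{jj}\ge(u_j+O_j)^+=u_j^++(O_j-u_j^-)^+ .$$
The cost is therefore at least $C_0(\mathbf u)+c\sum_j(O_j-u_j^-)^++g\,U([n])$. We have $U([n])\ge u([n])$, and for every $S$,
$$u^+(S)\le U(S)+I(S)\le U([n])+O(N(S))\le U([n])+u^-(N(S))+\sum_j(O_j-u_j^-)^+ .$$
These two inequalities give the two lower bounds.

For the upper bound, serve local demand first. Then send a maximum flow from the surpluses $u_i^-$ to the shortages $u_j^+$. This gives $U_j+I_j=u_j^+$, and the max-flow min-cut theorem gives $U([n])=\Delta_G(\mathbf u)$. Substitute in (4). ∎

### A.2. Proof of Lemma 2

The objective in (2) equals $[(h-b)v+cR(v)+g\,r(v)]/2$. It is strictly convex and coercive. Since $h\le b$, its minimizer satisfies $v^*\ge0$, and then $B>0$ by (2).

Write $R_*=R(v^*)$, $r_*=r(v^*)$ and $x(v)=(1-v/R(v))/2$. Optimality provides a subgradient $1-2x_0\in[-1,1]$ of $r$ at $v^*$ such that
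$$h=c\,x(v^*)+g\,x_0,\qquad v^*=(1-2x_0)r_* .$$
We have $x_0\le1/2$. If $v^*>0$, this follows from the second equation. If $v^*=0$, it follows from the first, because $x(0)=1/2$ and $h\le(c+g)/2$.

*Lower bound.* Let $\zeta=1$ with probability $x_0$ and $\zeta=-1$ otherwise, and put $F=v^*+\zeta r_*$. Then $\mathbb EF=0$ and $\mathbb EF^2=r_*^2-(v^*)^2=\rho\sigma^2$.

Note that $r_*<R_*$ and $m+v^*-R_*\ge m-\sigma>0$. By continuity, there are $t\in(0,1/4]$ and a compact interval $\mathcal I$ with $v^*$ in its interior such that, for all $v\in\mathcal I$,
$$m+v-R(v)\ge0,\qquad q^{\pm}(v):=\frac12+\frac{v^*\pm r_*-v}{2R(v)}\in[t,1-t].$$

Fix any network $G$ and any $\mathbf y\ge0$. Let $\hat v_i=y_i-m$, let $v_i$ be the point of $\mathcal I$ nearest to $\hat v_i$, and put $X=\sum_i|\hat v_i-v_i|$. Consider the demands
$$D_i=m+v_i+(2\omega_i-1)R(v_i),\tag{5}$$
where, conditionally on $\zeta=\pm1$, the bits $\omega_i\in\{0,1\}$ are pairwise uncorrelated with means $q^{\pm}(v_i)$.

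Every such distribution lies in $\mathcal F$:

- It is nonnegative by the choice of $\mathcal I$.
- We have $\mathbb E[D_i-m\mid\zeta]=F$, which gives mean $m$ and covariances $\rho\sigma^2$.
- We have $(D_i-m-v_i)^2=\sigma^2+v_i^2$, which gives variance $\sigma^2$.

The value of the mean also implies $\Pr(\omega_i=1)=x(v_i)$.

Use the first lower bound of Lemma 1 when $\zeta=1$ and the second when $\zeta=-1$, together with $u_i^+\ge\omega_iu_i$. Apart from the term in $\Delta_G$, location $i$ contributes at least
$$h\hat v_i+c\,x(v_i)\big(v_i+R(v_i)-\hat v_i\big)+g\,x_0(v^*+r_*-\hat v_i)=\psi(v_i)+\psi'(v_i)(\hat v_i-v_i),$$
where $\psi(v)=hv+\frac c2(R(v)-v)+g\,x_0(v^*+r_*-v)$.

The function $\psi$ is strictly convex, with $\psi'(v^*)=0$ and $\psi(v^*)=B$. Let $\theta_0>0$ be the smaller value of $|\psi'|$ at the two endpoints of $\mathcal I$. The contribution of $i$ is then at least $B+\theta_0|\hat v_i-v_i|$. Since $\Pr(\zeta=-1)\ge1/2$,
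$$\mathbb E\,C_G(\mathbf y,\mathbf D)\ \ge\ nB+\theta_0X+\frac\kappa2\,\mathbb E[\Delta_G\mid\zeta=-1].\tag{6}$$
Taking conditionally independent bits shows that $C^*(G)\ge nB$.

*Upper bound.* Stock $m+v^*$ everywhere and take any $f\in\mathcal F$. Let $\bar u=u([n])/n$. Then
$$\mathbb Eu_i=\mathbb E\bar u=-v^*,\qquad \mathbb Eu_i^2=R_*^2,\qquad \mathbb E\bar u^2=r_n^2:=r_*^2+(1-\rho)\sigma^2/n .$$
For $n\ge2$ we have $0<r_n\le r_2<R_*$ and $r_n-r_*\le\sigma/\sqrt n$. Define
$$e_i=\big||u_i|-R_*\big|+\big||\bar u|-r_n\big|,\qquad Q=\sum_ie_i^2,\qquad \gamma=\frac{\kappa}{16gR_*}.$$
Apply the identity $x^+=[(x+k)^2-(|x|-k)^2]/(4k)$ to each $u_i$ with $k=R_*$, and to $\bar u$ with $k=r_n$. The first terms have expectations $(R_*-v^*)/2$ and $(r_n-v^*)/2$. The subtracted terms, with weights $c$ and $gn$, total at least $\kappa Q/(8R_*)=2g\gamma Q$. Hence
$$\mathbb E\big[C_0(\mathbf u)+gn\bar u^+\big]\le nB+g\sigma\sqrt n/2-2g\gamma\,\mathbb EQ.\tag{7}$$
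Since $\Delta_{K_n}=n\bar u^+$, Lemma 1 completes the proof. ∎

### A.3. Proof of Lemma 3

Use the notation of A.2, and set
$$K_1=\max_{v\in\mathcal I}R(v)/\sigma,\qquad \mu_0=\min\{t^2/4,\ \theta_0/\kappa\},\qquad \theta=\kappa\mu_0\sigma/2 .$$
Fix $\mathbf y$. Take a scheme of value at least $W$ for $q_i=q^-(v_i)$, and put $\mu=\mu_0/\Lambda$. For $i\ne j$, let
$$A_{ij}=\frac{\pi\,\mu\operatorname{Cov}(P_i,P_j)}{2(1-\mu)t^2}.\tag{8}$$
Then $\sum_{j\ne i}|A_{ij}|\le\pi/4<1$. The symmetric matrix with unit diagonal and off-diagonal entries $-\sin A_{ij}$ is diagonally dominant. It is therefore the covariance matrix of a centered Gaussian vector $\boldsymbol\xi$.

Put $P_i'=q_i+t\operatorname{sign}(\xi_i)\in[0,1]$. For jointly Gaussian standard variables with correlation $\varrho$, the expected product of the signs is $(2/\pi)\arcsin\varrho$. Thus $\mathbb E\mathbf P'=\mathbf q$ and
$$(1-\mu)\operatorname{Cov}(P'_i,P'_j)=-\mu\operatorname{Cov}(P_i,P_j)\qquad(i\ne j).$$

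We now specify the bits in (5). When $\zeta=1$, they are independent. When $\zeta=-1$, choose $\mathbf P$ with probability $\mu$ and $\mathbf P'$ otherwise, and draw the bits independently with the chosen means. Conditionally on $\zeta=-1$, the bits have means $\mathbf q$ and zero covariances, so (6) applies.

When $\mathbf P$ is chosen, $\omega_i=1$ throughout $N(S)\setminus H$. Since $u_i=(2\omega_i-1)R(v_i)+v_i-\hat v_i$,
$$\Delta_G\ge u(S)-u^-(N(S)\setminus S)\ge\sigma\big(|S|-K_1|H|\big)-X.\tag{9}$$
By (6), the expected cost is at least $nB+\theta W+(\theta_0-\kappa\mu/2)X\ge nB+\theta W$. ∎

### A.4. Proof of Proposition 1

Fix $\mathbf q\in[t,1-t]^n$. We will use the following rule. If $S$ is a random set with $f_i:=\Pr(i\in N(S))\le t$, then
$$P_i=q_i+\frac{1-q_i}{1-f_i}\big(\mathbf 1\{i\in N(S)\}-f_i\big)\tag{10}$$
lies in $[0,1]$, has mean $q_i$, and equals 1 when $i\in N(S)$.

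*Choosing a range of degrees.* Let
$$\Gamma=4K_1a/t,\qquad J=\Big\lceil\sqrt{4a\ln(1/t)/\ln\Gamma}\,\Big\rceil .$$
The $J$ intervals $(\Gamma^\ell,\Gamma^{\ell+1}]$, for $\ell=J,\dots,2J-1$, are disjoint. For one of them, say $(T,\Gamma T]$, the degrees lying in it sum to at most $an/J$.

Call $i$ *light* if $d_i\le T$ and *middle* if $T<d_i\le\Gamma T$. Let $H$ contain the remaining locations. With $\beta=t/T$,
$$|H|\le\frac{an}{\Gamma T}=\frac{\beta n}{4K_1}.$$

Call $j$ *good* if $d_j\le4a$ and $N(\{j\})$ contains at most $4a/J$ middle locations. By Markov's inequality, each condition fails for at most $n/4$ locations. So at least $n/2$ locations are good. They are all light, because $T\ge\Gamma\ge4a$.

*The scheme.* For middle $i$, let the $P_i$ be independent bits with means $q_i$. For good $j$, let $\mathcal E_j$ be the event that $P_i=1$ for every middle $i\in N(\{j\})$. By the choice of $J$,
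$$\Pr(\mathcal E_j)\ge t^{4a/J}\ge\Gamma^{-J}\ge\beta .$$
Give each good $j$ an independent coin with success probability $\beta/\Pr(\mathcal E_j)$. Put $j$ in $S$ if $\mathcal E_j$ occurs and its coin succeeds. Then $\Pr(j\in S)=\beta$, so $\mathbb E|S|\ge\beta n/2$.

Every light $i$ has $f_i\le T\beta=t$, and we define $P_i$ by (10). For $i\in H$, set $P_i=q_i$. Then $\mathbb E\mathbf P=\mathbf q$ and $P_i=1$ on $N(S)\setminus H$.

*Covariances.* For $i\notin H$, the variable $P_i$ depends only on bits and coins within distance two of $i$ in the graph $G-H$. So $P_i$ and $P_j$ are independent unless $i$ and $j$ are within distance four in $G-H$. We may therefore take $\Lambda=(\Gamma T)^4$.

Since $\Gamma T\le\Gamma^{2J}$, the value of the scheme is at least
$$\frac{\beta n}{4(\Gamma T)^4}\ge\frac t4\,n\,\Gamma^{-10J}.$$
Finally, $J\ln\Gamma\le\sqrt{4a\ln(1/t)\ln\Gamma}+\ln\Gamma=O(\sqrt{a\ln(2a)})$. Apply Lemma 3. Since $a\ge1$, the constant factors can be absorbed into $K_2$. ∎

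### A.5. Proof of Lemma 4

Use the notation of the upper bound in A.2. Set $\tau=(R_*-r_2)/2$, $A=R_*+1/(4\gamma)$, and
$$\alpha=\min\Big\{\frac12,\frac{\tau}{4A},\frac{\gamma\tau^2}{12A}\Big\},\qquad \eta=\min\Big\{\alpha,\frac{\tau}{4R_*}\Big\}.$$

*Step 1: reduction to small sets.* Let $\Delta'\ge0$ be the maximum of $u^\pm(S)-u^\mp(N(S))$ over both signs and all $S$ with $|S|\le\alpha n$.

Suppose that $|S|>\alpha n$. By (a), the set $S'=[n]\setminus N(S)$ has size at most $\alpha n$. Also $N(S')$ is disjoint from $S$, so
$$u^+(S)-u^-(N(S))\le n\bar u+u^-(S')-u^+(N(S')).$$
Thus $\Delta_G\le n\bar u^++\Delta'$. By Lemma 1 and (7),
$$\mathbb E\,C_G\le nB+g\sigma\sqrt n/2+g\,\mathbb E[\Delta'-2\gamma Q].\tag{11}$$
Moreover, $|u_i|\le R_*+e_i\le A+\gamma e_i^2$, so every $S$ satisfies
$$u^\pm(S)\le A|S|+\gamma Q.\tag{12}$$

*Step 2: surplus and shortage within a buffer.* Let $Y_V=u(V)-|V|\bar u$. The coefficients of this linear form sum to zero, so
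$$\mathbb EY_V^2=(1-\rho)\sigma^2|V|(1-|V|/n)\le\sigma^2|V|.$$
Since $|u_i|-|\bar u|\ge2\tau-e_i$, for either sign we have
$$u^\mp(V)=\frac12\Big(\sum_{i\in V}|u_i|\mp u(V)\Big)\ge\tau|V|-\frac{e(V)}2-\frac{|Y_V|}2 .$$
Deleting at most $\eta|V|$ locations reduces the left side by at most $\tau|V|/4+e(V)$. We also have
$$\frac32e_i\le\frac\tau4+\frac{9e_i^2}{4\tau},\qquad \frac{|Y_V|}2\le\frac{\tau|V|}4+\frac{Y_V^2}{4\tau|V|}.$$
Whenever $|V\setminus N(S)|\le\eta|V|$, it follows that
$$u^\mp(V\cap N(S))\ge\frac{\tau|V|}4-\frac3\tau\Big(\sum_{i\in V}e_i^2+\frac{Y_V^2}{|V|}\Big).\tag{13}$$

*Step 3: summation.* Let $\delta n\le|S|\le\alpha n$. Multiply (13) by $4Aw_V/\tau\le1$ and sum over the disjoint buffers given by (b). Since $12A\alpha/\tau^2\le\gamma$,
$$u^\mp(N(S))\ge A|S|-\gamma Q-Z,\qquad\text{where } Z:=\frac{12A}{\tau^2}\sum_{V\in\mathcal V}w_V\frac{Y_V^2}{|V|}.$$
Combine this with (12), and use (12) alone when $|S|<\delta n$. This gives $\Delta'\le2\gamma Q+A\delta n+Z$. Since $\mathbb EZ\le(12A\sigma^2/\tau^2)\sum_Vw_V$, the lemma follows from (11). ∎

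### A.6. Proof of Lemma 5

Perform $\lambda$ independent rounds. In each, partition $[n]$ uniformly at random into $M$ labelled parts of prescribed sizes $\lfloor n/M\rfloor$ or $\lceil n/M\rceil$. Join each element to the label of its part. All parts have size between $n/(2M)$ and $2n/M$, so the degree bounds hold.

Fix $S$ of size $k\ge\delta n$, and a set $U\subseteq[M]$ of size $j$ with $1\le j\le\min\{Lk,(1-\eta/2)M\}$. The parts labelled by $U$ contain at most a fraction
$$\chi=\min\{2j/M,\ 1-\eta/4\}$$
of $[n]$. So all neighbors of $S$ lie in $U$ with probability at most $\chi^{\lambda k}$.

Since $\ln(1/\chi)\ge\eta/4$, the number of choices of $U$ is at most
$$(eM/j)^j\le(2e/\chi)^j\le\chi^{-9j/\eta}\le\chi^{-\lambda k/2}.$$
Also $\chi^{\lambda k/2}\le\delta^{2k}$, and there are at most $(e/\delta)^k$ choices of $S$. The total failure probability is at most $\sum_{k\ge1}Lk(e\delta)^k$, which is below 1 for small $\delta$. ∎

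### A.7. Proof of Theorem 1

Proposition 1 and (3) show that the average degree $a$ of an $\varepsilon$-optimal network satisfies $a\ln(2a)=\Omega(\ln^2(1/\varepsilon))$. This gives the lower bound.

For the upper bound, run Algorithm 1. Choose $n_0$ so that $n\ge\delta^{-2}$, which gives $\delta n\ge\sqrt n\ge1/\delta$. For small $\varepsilon$ we have $J=O(L/\ln L)$. Hence
$$a(G)\le1+2J\lambda=O(L^2/\ln L),\qquad\text{with } L=\Theta(\ln(1/\varepsilon)).$$

Give each $V_\ell$ the weight $\alpha$. We have $M_\ell\le2k_{\ell+1}/\alpha=Lk_\ell$. By Lemma 5, every $S$ with $|S|\ge k_\ell$ therefore satisfies $|V_\ell\setminus N(S)|\le\eta|V_\ell|/2$.

Condition (a) of Lemma 4 follows, because $V_{J-1}=[n]$ and $k_{J-1}<\alpha n$. For (b), choose $\ell$ with $k_\ell\le|S|\le k_{\ell+1}$. Then $\alpha|V_\ell|\ge\min\{\alpha n,k_{\ell+1}\}\ge|S|$.

For small $\varepsilon$ we also have $\alpha J\le1/\delta\le\delta n$. Lemma 4 now gives $C^*(G)\le nB+3K\delta n\le(1+\varepsilon)nB$. ∎

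### A.8. Proof of Theorem 2

Write $a=a(G)$ and $d=d(G)$. Call a location *eligible* if its degree is at most $2a$. At least $n/2$ locations are eligible.

(a) Put each eligible location in $S$ independently with probability $\beta=t/d$. Let $H=\emptyset$ and define $\mathbf P$ by (10). Let $n_{ij}$ be the number of eligible locations in $N(\{i\})\cap N(\{j\})$. The coefficient of the indicator in (10) lies in $[0,1]$, so
$$0\le\operatorname{Cov}(P_i,P_j)\le(1-\beta)^{n_{ii}+n_{jj}-n_{ij}}\big(1-(1-\beta)^{n_{ij}}\big)\le\beta n_{ij}.$$
Since $\sum_jn_{ij}\le2ad$, we may take $\Lambda=2a$. The value of the scheme is at least $tn/(4ad)$. Apply Lemma 3 and (3), and note that $a\le d$.

(b) Take $\delta$ as in Algorithm 1, and let $k=\lceil(\delta L)^{-1/2}\rceil$. Partition $[n]$ into $M=\lfloor n/k\rfloor$ groups, each of size between $k$ and $2k$. Apply Lemma 5 with the groups as right vertices, and link each location to every member of its neighboring groups. All degrees are at most $1+6k\lambda=O(\sqrt{L/\delta})$.

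Use as buffers the groups, each with weight $1/(Lk)\le\alpha$, and the set $[n]$, with weight $\alpha$. If $|S|\ge\delta n$, then one of the following holds:

- $N(S)$ contains at least $L|S|$ groups. Their weighted sizes sum to at least $|S|$.
- $N(S)$ misses at most $(\eta M/2)(2k)\le\eta n$ locations. If $|S|\le\alpha n$, the buffer $[n]$ then suffices.

The second alternative always holds when $|S|>\alpha n$, since then $L|S|\ge M$. So both conditions of Lemma 4 hold. The weights sum to at most $\alpha+n/(Lk^2)\le2\delta n$. Hence $C^*(G)\le nB+4K\delta n=(1+\varepsilon)nB$.

(c) Put each zone of size at most $2a$ into $S$ independently with probability $t$. Let $H=\emptyset$ and use (10). Different zones are independent, so we may take $\Lambda=2a$. The value is at least $tn/(4a)$. Apply Lemma 3 and (3). ∎

### A.9. Proof of Theorem 3

*Lower bound.* When $\rho=0$, the variable $F$ of A.2 is zero almost surely. Conditionally independent bits in (5) therefore give a product distribution.

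Let $S$ contain every $j$ for which $\omega_i=1$ throughout $N(\{j\})$. By convexity, $\mathbb E|S|\ge\sum_jt^{d_j}\ge nt^{a(G)}$. From (9) and $\Delta_G\ge0$ we get $\Delta_G\ge\mu_0(\sigma|S|-X)$. By (6), the minmax cost over product distributions is at least $nB+\theta nt^{a(G)}$.

Restricting $\mathcal F$ cannot raise the cost. So Lemma 2 and (3) remain valid, and $a(G)=\Omega(\ln(1/\varepsilon))$.

*Upper bound.* Stock $m+v^*$ everywhere and use the notation of A.5. For a product distribution in $\mathcal F$, define
$$W_i^\pm=\min(u_i^\pm,R_*)+\gamma\,\mathbb Ee_i^2 .$$
For each sign, these variables are independent and lie in intervals of length $R_*$. Since $v^*\le r_2$,
$$\mathbb E\min(u_i^\pm,R_*)\ge\tfrac12\big(\mathbb E|u_i|-v^*\big)-\mathbb Ee_i\ge\tau-\tfrac32\mathbb Ee_i .$$
Whether or not $\mathbb Ee_i\le\tau/3$, we obtain $\mathbb EW_i^\pm\ge\nu:=\min\{\tau/2,\gamma\tau^2/9\}$.

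Let $K_3=\max\{1,2A/\nu,4R_*^2/\nu^2\}$, which does not depend on $\alpha$ or $\eta$. Decrease these two constants so that $K_3\alpha\ln(e/\alpha)\le1/2$ and $\eta\le\alpha$. Let $\delta$ be a small constant multiple of $\varepsilon$, with $n\ge\delta^{-2}$.

Apply Lemma 5 with $M=n$ and with $\delta^{2K_3}$ in place of $\delta$. The resulting network has maximum degree $O(\ln(1/\delta))$. It satisfies condition (a) of Lemma 4, so (11) holds. For $\delta n\le k=|S|\le\alpha n$, it also satisfies
$$|N(S)|\ge\min\{2K_3k\ln(1/\delta),\ n/2\}\ge K_3k\ln(en/k).$$
In particular, $Ak\le\nu|N(S)|/2$. Hoeffding's (1963) inequality gives
$$\Pr\big(W^\pm(N(S))<Ak\big)\le\exp\Big(-\frac{\nu^2|N(S)|}{2R_*^2}\Big)\le(en/k)^{-2k}.$$

There are at most $(en/k)^k$ sets of size $k$. So with probability at least $1-4e^{-\delta n}$, none of these events occurs for either sign. In that case, (12) gives $\Delta'\le A\delta n+\gamma Q+\gamma\mathbb EQ$. In all cases, $\Delta'\le An+\gamma Q$. Since $e^{-\delta n}\le\delta$, we obtain $\mathbb E[\Delta'-2\gamma Q]\le5A\delta n$.

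By (11), the cost is at most $nB+O(\delta n)$. This is at most $(1+\varepsilon)nB$ when $\delta/\varepsilon$ is small enough. ∎

### A.10. Proof of Proposition 2

Raising link costs cannot lower $C^*(G)$, so all our lower bounds on $C^*(G)$ remain valid.

For the upper bounds, build the network of A.7 or A.8(b) within each cluster. The marginal of any $f\in\mathcal F$ on a cluster lies in that cluster's ambiguity set. The total cost is therefore at most $(1+\varepsilon)nB$.

The complete network consequently costs between $nB$ and $(1+\varepsilon)nB$. So the constructed networks are $\varepsilon$-optimal, and (3) still holds. ∎

### A.11. Proof of Proposition 3

In (8), replace $\mu\operatorname{Cov}(P_i,P_j)$ by $\mu\operatorname{Cov}(P_i,P_j)-T_{ij}$, where
$$T_{ij}=\frac{E_{ij}}{4(1-x_0)R(v_i)R(v_j)}.$$
The absolute row sums of $(T_{ij})$ are at most $t^2/20$. Hence $\sum_{j\ne i}|A_{ij}|\le\pi/4+\pi/20<1$, and the Gaussian vector still exists.

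Conditionally on $\zeta=-1$, the bits now have covariances $T_{ij}$. This adds exactly $E_{ij}$ to the covariance of $D_i$ and $D_j$. The derivation of (6) uses only the conditional means of the bits, so Lemma 3 still holds. The scheme $S=H=\emptyset$, $\mathbf P=\mathbf q$ gives $C^*(G)\ge nB$.

For the upper bounds, keep $\tau$ unchanged and use $\hat r=(\mathbb E\bar u^2)^{1/2}$ in place of $r_n$. We have
$$r_*^2<\hat r^2\le r_*^2+\frac{3(1-\rho)\sigma^2}{2n}.$$
For $n\ge3$, this gives $0<\hat r\le r_2$ and $\hat r-r_*\le2\sigma/\sqrt n$. Also $\mathbb EY_V^2\le2\sigma^2|V|$. The upper bound of Lemma 2 and Lemma 4 follow with larger constants, and the proofs of Theorems 1 and 2 apply unchanged. ∎
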